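# The price of purchase budgets in multi-stage capacity planning under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ahmed showed that the LP relaxation of multi-stage stochastic capacity planning can be rounded at an extra cost of one unit of each resource at first-stage prices, whatever the scenario tree. Their method excludes purchase budgets. We determine how much of this guarantee survives when each of the periods after the first has $m$ random budget constraints on the purchases of $I$ resources, with nonnegative prices and coefficients. We allow each budget to be exceeded by $r$ times its largest coefficient. If $m\le I$ and $r\le\sqrt m/8$, no bound independent of the tree exists. If $r\ge C\sqrt m$ for an absolute constant $C$, a deterministic polynomial-time algorithm loses at most the first-stage cost of $\lceil I/r\rceil$ units of each resource relative to the LP. This is optimal within a factor of 64. A single limit per period on the number of units bought can be met exactly at a loss of $\lceil I/2\rceil$ units of each resource, and no factor below $(I-1)/2$ is valid. For a single budget with fixed coefficients, prices that do not rise in expectation, and overrun below one, the worst-case loss is of order $\log I$.

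**Key words:** multi-stage stochastic programming, capacity planning, budget constraints, discrepancy, analysis of algorithms.

## 1 Introduction

Capacity is usually bought under limits. A wafer fab has a capital budget for each period, and may also be restricted by installation labor or vendor quotas. The semiconductor tool planning model of Barahona et al. (2005) and Hood et al. (2003), for example, contains a purchase budget. Such limits make different tools compete with one another, so that the timing of one purchase affects the timing of the rest.

Multi-stage stochastic integer programs for capacity planning are hard to solve, and a line of work approximates them by rounding LP relaxations (cf. Ahmed and Sahinidis (2003), Yu and Shen (2024)). Huang and Ahmed (2009) obtained a guarantee that does not depend on the scenario tree at all: the loss is at most the sum $\alpha$ of the first-stage prices of the $I$ resources. Their scheme rounds each resource separately. It therefore cannot accommodate a budget, and they removed the budget constraint from the data used in their experiments.

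We ask whether a tree-independent guarantee survives when budgets are put back. Some overrun must be tolerated, since an LP can buy half a tool in every period with a budget that never pays for a whole one. We show that with $m\le I$ budgets per period after the first, an overrun of order $\sqrt m$ tools is both necessary and sufficient. Above this threshold, the worst-case loss with overrun $r$ is $\Theta(1+I/r)\,\alpha$. The number of budgets thus determines the required overrun, but has no further effect on the order of the loss.

The closest earlier results concern fair scheduling. In the carpool problem, a greedy rule keeps the cumulative rounding errors of $I$ participants within $O(I)$ forever, and this is optimal (Fagin and Williams (1983), Ajtai et al. (1998), Coppersmith et al. (2011)). Cembrano et al. (2025) obtain the sharp error $(I-1)/2$ under one cardinality constraint per period. For $I\le3$ they also preserve expected allocations, extending a scheme of Naor et al. (2025), and they apply this to multi-stage covering. One-sided errors are studied in cup games (Dietz and Sleator (1987), Adler et al. (2003), Kuszmaul and Westover (2021)). In all of these settings, the constraint in a period is a single count. General online vector balancing handles arbitrary coefficients, but its error grows with the length of the input (Kulkarni et al. (2024)).

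Our algorithm uses three known tools: the greedy carpool bound, the discrepancy theorem of Spencer (1985), and rounding one binary digit at a time (Lovász et al. (1986), Ajtai et al. (1998), Doerr (2006)). The new step, Theorem 1, makes the first two compatible. After fixing two rounding directions in each group of resources, we pair the others so that *every* orientation of the pairs is a sequence of greedy carpool moves. The orientations are then free to balance any number of budgets. The other main step, Theorem 3, is a matching lower bound for the trade-off between loss and overrun.

## 2 Model development

In this section we add budgets to the model of Huang and Ahmed (2009), define the quantity to be studied, and isolate a combinatorial substructure.

### 2.1 A multi-stage model with budgets

Let $\mathcal T$ be a finite scenario tree with root $1$, $T$ stages and $S$ leaves. Node $n$ has probability $p_n>0$ and parent $n^-$, and $\mathcal P(n)$ is the path from the root to $n$. The vector $\mathbf x_n$ gives the purchases at node $n$, and $\mathbf y_n$ gives the allocation of capacity to tasks. The model is

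$$\min\ f(\mathbf x,\mathbf y)=\sum_{n\in\mathcal T}p_n\left(\mathbf a_n^\top\mathbf x_n+\mathbf b_n^\top\mathbf y_n\right)\tag{1}$$

$$\text{s.t.}\quad \mathbf A_n\mathbf y_n\le\sum_{l\in\mathcal P(n)}\mathbf x_l,\qquad \mathbf B_n\mathbf y_n\ge\mathbf d_n\qquad\forall\,n\in\mathcal T\tag{2}$$

$$\mathbf x_n\in\mathbb Z_+^I,\qquad\mathbf y_n\in\mathbb R_+^J\qquad\forall\,n\in\mathcal T\tag{3}$$

$$\mathbf G_n\mathbf x_n\le\boldsymbol\beta_n\qquad\forall\,n\ne1.\tag{4}$$

Formulation (1)–(3) is that of Huang and Ahmed. The budgets (4) are given by matrices $\mathbf G_n\in\mathbb R^{m\times I}_+$, which may vary arbitrarily from node to node. Throughout, we assume that $\mathbf a_n\ge\mathbf 0$, that the data are rational, and that the LP relaxation of (1)–(4) has an optimal solution $(\mathbf x^{LP},\mathbf y^{LP})$ with value $v^{LP}$.

The initial tool set is charged in the objective but is not subject to a budget, and we put $\mathbf G_1=\mathbf 0$. This assumption is needed. Section 3 gives instances in which the LP buys nothing at the root, while every integer solution must buy a great deal there.

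### 2.2 Overrun and the worst-case gap

We scale each nonzero row of (4) so that its largest coefficient is 1. A *plan* is a solution of (2)–(3). Its *overrun* is the least $r\ge0$ such that $\mathbf G_n\mathbf x_n\le\boldsymbol\beta_n+r\mathbf 1$ for all $n\neq1$. For a money budget, an overrun of 1 is the price of the most expensive tool.

Let $v(r)$ be the infimum of $f$ over plans with overrun at most $r$, so that $v(0)$ is the optimal value of (1)–(4). Define

$$\alpha=\sum_{i=1}^Ia_{i1},\qquad\gamma(I,m,r)=\sup\frac{v(r)-v^{LP}}{\alpha}.$$

The supremum is over all instances with $I$ resources, $m$ budgets and $\alpha>0$, on all scenario trees. Without budgets, Huang and Ahmed's analysis bounds this ratio by 1.

We speak of a *count budget* if $m=1$ and (4) reads $\sum_ix_{in}\le\beta_n$ with $\beta_n$ an integer. For a count budget, a plan with overrun below 1 satisfies (4) exactly.

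### 2.3 A signing substructure

Suppose a set $O_n\subseteq\{1,\dots,I\}$ is given at every node. A *signing* is a collection of vectors $\boldsymbol\chi_n\in\{-1,0,1\}^I$ such that the support of $\boldsymbol\chi_n$ is exactly $O_n$. It has *width* $w$ and *excess* $e$ if

$$\Big\|\sum_{l\in\mathcal P(n)}\boldsymbol\chi_l\Big\|_\infty\le w\quad\text{and}\quad\|\mathbf G_n\boldsymbol\chi_n\|_\infty\le e\qquad\forall\,n\in\mathcal T.$$

Width will control errors in installed capacity, and excess will control overrun. Each can be bounded separately by a known result. The first is the greedy carpool bound (cf. Ajtai et al. (1998)).

**LEMMA 1** *Let $2w+1$ integer counters start at zero. A move selects distinct counters $i,j$ with $c_i\ge c_j$, lowers $c_i$ by one and raises $c_j$ by one. After any sequence of moves, all counters lie in $[-w,w]$.*

**PROOF.** See the online companion. □

The second is the theorem of Spencer (1985), in the deterministic form that follows from Levy et al. (2017).

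**LEMMA 2** *There is an absolute constant $\kappa$ with the following property. Given any number of rational vectors $\mathbf v_j\in[-1,1]^m$, one can find in deterministic polynomial time signs $\sigma_j\in\{-1,1\}$ with $\|\sum_j\sigma_j\mathbf v_j\|_\infty\le\min\{m,\kappa\sqrt m\}$.*

The number of vectors is immaterial because a vertex of $\{\boldsymbol\sigma:\sum_j\sigma_j\mathbf v_j=\mathbf 0,\ \|\boldsymbol\sigma\|_\infty\le1\}$ has at most $m$ entries other than $\pm1$. Rounding these to the nearest sign gives the bound $m$. Running the algorithm of Levy et al. from this vertex gives $\kappa\sqrt m$.

Put $D_1=0$, and $D_m=\min\{m,\kappa\sqrt m\}$ for $m\ge2$. We now show that width and excess can be bounded together.

**THEOREM 1** *For any sets $\{O_n\}_{n\in\mathcal T}$ and any integer $w\ge1$, a signing of width $w$ and excess $\lceil I/(2w)\rceil+D_m$ can be found in deterministic polynomial time.*

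**PROOF.** Divide the resources into $k=\lceil I/(2w)\rceil$ groups of at most $2w$ members. Add to each group a dummy resource whose budget coefficients are zero. Dummies receive signs during the construction and are discarded afterwards.

We process the nodes from the root downwards. At node $n$, let the counter $c_i$ be the sum of the signs given to $i$ at the proper ancestors of $n$. Let $\mathbf g_i\in[0,1]^m$ be the column of $\mathbf G_n$ for resource $i$. For each group, list its members that belong to $O_n$, and add its dummy if their number is odd. Empty lists are ignored.

We will choose the signs so that, within each group, the change in the counters is a sequence of moves. A group has at most $2w+1$ counters, including the dummy, and can be padded with idle ones. Lemma 1, applied along each path from the root, then gives width $w$.

Suppose first that $m\ge2$. Order each list $i_1,\dots,i_{2\ell}$ so that $c_{i_1}\ge\dots\ge c_{i_{2\ell}}$, and cut it into blocks

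$$\{i_1\},\ \{i_2,i_3\},\ \dots,\ \{i_{2\ell-2},i_{2\ell-1}\},\ \{i_{2\ell}\}.$$

Give $i_1$ the sign $-1$ and $i_{2\ell}$ the sign $+1$. Give the two members of each inner block opposite signs, in an orientation to be chosen below.

Whatever the orientations, every block except the last contains one $-1$, and every block except the first contains one $+1$. Match the $-1$ in each block with the $+1$ in the next block. In each matched pair, the counter being lowered is at least as large as the counter being raised. The matched pairs are disjoint, so they can be carried out one after another as moves.

It remains to choose the orientations. We have

$$\mathbf G_n\boldsymbol\chi_n=\sum_{\text{lists}}(\mathbf g_{i_{2\ell}}-\mathbf g_{i_1})+\sum_{\text{inner blocks }\{i,i'\}}\pm(\mathbf g_i-\mathbf g_{i'}).$$

Every difference here lies in $[-1,1]^m$, so the first sum has maximum norm at most $k$. Applying Lemma 2 to the inner blocks of all lists together gives orientations for which the second sum has maximum norm at most $D_m$.

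Now suppose that $m=1$. Order each list so that $g_{i_1}\ge\dots\ge g_{i_{2\ell}}$, and form the pairs $\{i_1,i_2\},\{i_3,i_4\},\dots$. In each pair, give $-1$ to a member with the larger counter and $+1$ to the other. Each pair is then a move. The contribution of a list to $\mathbf G_n\boldsymbol\chi_n$ has absolute value at most $\sum_j(g_{i_{2j-1}}-g_{i_{2j}})\le g_{i_1}\le1$. Hence the excess is $k$. □

## 3 The price of budgets

This section gives lower bounds on $\gamma$. Unless stated otherwise, the instances have the following form. We take $\mathbf A_n$ and $\mathbf B_n$ to be identity matrices, $\mathbf b_n=\mathbf 0$, $\mathbf a_1=\mathbf 1$, and $\mathbf a_n=\mathbf 0$ for $n\ne1$. The children of a node are equally likely. Each node has a *request* $\boldsymbol\xi_n\ge\mathbf 0$, with $\boldsymbol\xi_1=\mathbf 0$, and

$$\mathbf d_n=\sum_{l\in\mathcal P(n)}\boldsymbol\xi_l,\qquad\boldsymbol\beta_n=\mathbf G_n\boldsymbol\xi_n.$$

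Buying exactly the requests is feasible for the LP, so $v^{LP}=0$, while $\alpha=I$. Every plan has nonnegative *surplus*

$$\mathbf s_n=\sum_{l\in\mathcal P(n)}(\mathbf x_l-\boldsymbol\xi_l)\ge\mathbf 0,$$

and costs at least $R=\mathbf 1^\top\mathbf x_1$. It therefore suffices to bound $R/I$ from below.

### 3.1 The necessary overrun

**THEOREM 2** *We have $\gamma(I,m,r)=\infty$ if $r<1$, and also if $m\le I$ and $r\le\sqrt m/8$.*

**PROOF.** We use a single scenario. Suppose $r<1$, and choose a rational $\xi$ with $0<\xi<1-r$. At each non-root node, request $\xi$ units of resource 1 and impose $x_{1n}\le\xi$. A plan with overrun at most $r$ cannot buy this resource after the root. Hence $R\ge(T-1)\xi$.

In the second case we may assume $r\ge1$, so $m\ge64$. We use the standard Hadamard example from discrepancy theory. Let $q$ be the largest power of two with $2q\le m$, so that $m/4<q\le I$. Let $\mathbf M$ be a $q\times q$ matrix with entries $\pm1$ and orthogonal rows $\mathbf M_j$. At each non-root node, request $1/2$ unit of each of the first $q$ resources, and impose on them the $2q$ budgets with rows $(\mathbf 1^\top\pm\mathbf M_j)/2$. All other budget coefficients are zero.

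Consider a plan with overrun at most $r$ and a node $n\neq1$. Let $\mathbf u$ consist of the first $q$ entries of $\mathbf x_n-\boldsymbol\xi_n$. Then $\mathbf 1^\top\mathbf u\pm\mathbf M_j\mathbf u\le2r$ for all $j$. If $\mathbf 1^\top\mathbf u\ge0$, this gives $\|\mathbf M\mathbf u\|_\infty\le2r<\sqrt q/2$. However, each $|u_i|\ge1/2$, so

$$\|\mathbf M\mathbf u\|_\infty\ge\|\mathbf M\mathbf u\|_2/\sqrt q=\|\mathbf u\|_2\ge\sqrt q/2.$$

Thus $\mathbf 1^\top\mathbf u\le-1/2$ at every non-root node, and $R\ge(T-1)/2$. In both cases, let $T\to\infty$. □

### 3.2 The trade-off between loss and overrun

**THEOREM 3** *For all $I,m\ge1$ and $r\ge1$,*
$$\gamma(I,m,r)\ge\max\left\{1,\frac{I}{63r}\right\}.$$

**PROOF.** A tree consisting of the root alone, with demand $\eta\mathbf 1$ and $0<\eta<1$, has $v(r)=I$ and $v^{LP}=\eta I$. Letting $\eta\to0$ gives $\gamma\ge1$. We may therefore assume $I\ge63r$. One budget will suffice.

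Let $\omega$ be the largest multiple of $1/2$ not exceeding $I/(18r)$. Every non-root node has request $\frac12\mathbf 1$. Every non-leaf node has one child for each nonzero $\mathbf g\in\{0,\frac12,1,\dots,\omega\}^I$, and the budget row of that child is $\mathbf g^\top/\|\mathbf g\|_\infty$.

Suppose a plan has overrun at most $r$ and $R<I\omega/3$. Define

$$\Phi_n=\sum_{i=1}^I(\omega-s_{in})_+^2,\qquad\Phi^*=8r\omega^3.$$

Since $\mathbf s_n\ge\mathbf 0$, we have $\Phi_n\le I\omega^2$ at every node. At the root, convexity gives

$$\Phi_1\ge I(\omega-R/I)^2>\tfrac49I\omega^2\ge\Phi^*.$$

As $\Phi_1$ is a multiple of $1/4$, it follows that $\Phi_1-\Phi^*\ge\delta$ for some $\delta>0$ that depends only on $r$ and $\omega$.

Let $n$ be a non-leaf node with $\Phi_n>\Phi^*$. Surpluses are multiples of $1/2$, so the vector $\mathbf g$ with $g_i=(\omega-s_{in})_+$ corresponds to a child $n'$ of $n$. Put $\mathbf u=\mathbf x_{n'}-\frac12\mathbf 1$. The bound on overrun gives $\mathbf g^\top\mathbf u\le r\omega$. For each $i$ with $g_i>0$, we claim that

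$$(\omega-s_{in'})_+^2=(g_i-u_i)_+^2\ge g_i^2-2g_iu_i+\tfrac14.\tag{5}$$

If $u_i\le g_i$, this follows from $u_i^2\ge1/4$. If $u_i>g_i$, the right-hand side is less than $1/4-g_i^2\le0$.

At least $\Phi_n/\omega^2$ entries of $\mathbf g$ are positive. Summing (5) over them yields $\Phi_{n'}\ge\Phi_n-2r\omega+\Phi_n/(4\omega^2)$, that is,

$$\Phi_{n'}-\Phi^*\ge\Big(1+\frac1{4\omega^2}\Big)(\Phi_n-\Phi^*).$$

Some leaf therefore has $\Phi\ge\delta\,(1+1/(4\omega^2))^{T-1}$. For $T$ large enough, independently of the plan, this exceeds $I\omega^2$, a contradiction. Hence

$$\gamma\ge\frac\omega3\ge\frac I{54r}-\frac16\ge\frac I{63r},$$

where the last inequality uses $I\ge63r$. □

Demand in this instance is deterministic. The budget can also be made a money budget, by letting the prices at each non-root node be $\eta$ times its budget row. Then $v^{LP}\le\eta IT/2$, which vanishes as $\eta\to0$. Price uncertainty alone thus produces a loss of order $I/r$.

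For count budgets, the splitting argument for fair scheduling (Ajtai et al. (1998), Cembrano et al. (2025)) gives a sharper constant.

**THEOREM 4** *For every $I\ge2$ and $\eta>0$, there is an instance with a count budget such that $v(0)-v^{LP}\ge\left(\frac{I-1}2-\eta\right)\alpha$, where $\alpha=I$.*

**PROOF.** See the online companion. □

## 4 An approximation algorithm

Algorithm 1 removes the binary digits of the LP purchases one at a time, at all nodes simultaneously. It then covers the accumulated error by a reserve bought at the root. The size of the reserve is an integer parameter $w\ge1$.

---

**Algorithm 1**

1. Solve the LP relaxation of (1)–(4). Put $\mathbf X_n=\sum_{l\in\mathcal P(n)}\mathbf x_l^{LP}$ and
$$\epsilon=\min_{i,n}\left(X_{in}+1-\lceil X_{in}\rceil\right)\in(0,1].$$
Let $L$ be the least positive integer with $T2^{-L}\le\epsilon$. Set $\mathbf x_n^L=2^{-L}\lfloor2^L\mathbf x_n^{LP}\rfloor$ for all $n$.

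2. For $h=L,L-1,\dots,1$:
   - Let $O_n=\{i:2^hx^h_{in}\text{ is odd}\}$, and compute a signing $\boldsymbol\chi$ of width $w$ by Theorem 1.
   - If $\sum_np_n\mathbf a_n^\top\boldsymbol\chi_n>0$, replace $\boldsymbol\chi$ by $-\boldsymbol\chi$ on the whole tree.
   - Set $\mathbf x_n^{h-1}=\mathbf x_n^h+2^{-h}\boldsymbol\chi_n$ for all $n$.

3. Set $\mathbf x_1^H=\mathbf x_1^0+w\mathbf 1$, and $\mathbf x_n^H=\mathbf x_n^0$ for $n\ne1$.

4. Return $(\mathbf x^H,\mathbf y^{LP})$.

---

The number $\epsilon$ is at least the reciprocal of a common denominator of the LP solution. Hence $L$ is polynomial in the input size, and the algorithm runs in polynomial time. The allocations may be re-optimized node by node afterwards, which can only lower the cost.

## 5 Analysis of the approximation algorithm

**THEOREM 5** *For every instance and every integer $w\ge1$, Algorithm 1 returns a plan whose overrun is less than $\lceil I/(2w)\rceil+D_m$ and whose cost is at most $v^{LP}+w\alpha$.*

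**PROOF.** Put $e=\lceil I/(2w)\rceil+D_m$. Negating a signing preserves width and excess. So every signing used in Step 2 has width $w$ and excess $e$, and we use nothing else about how it was constructed.

By induction, $2^h\mathbf x^h$ is a nonnegative integer vector. Indeed, its odd entries are at least 1 and are changed by $\pm1$, so all entries become even and stay nonnegative. Thus $\mathbf x^H$ satisfies (3).

Step 1 lowers each purchase by less than $2^{-L}$. Step 2 changes each cumulative purchase by at most $w\sum_{h=1}^L2^{-h}\le w$, and Step 3 adds $w$. Therefore

$$\sum_{l\in\mathcal P(n)}x^H_{il}>X_{in}-T2^{-L}\ge X_{in}-\epsilon\ge\lceil X_{in}\rceil-1.$$

The left-hand side is an integer, so it is at least $X_{in}$. Hence $(\mathbf x^H,\mathbf y^{LP})$ satisfies (2).

Since $\mathbf G_n\ge\mathbf 0$ and $\mathbf x_n^L\le\mathbf x_n^{LP}$, for $n\ne1$ we have

$$\mathbf G_n\mathbf x_n^H\le\mathbf G_n\mathbf x_n^{LP}+e\sum_{h=1}^L2^{-h}\,\mathbf 1\le\boldsymbol\beta_n+e(1-2^{-L})\mathbf 1.$$

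So the overrun is less than $e$.

Finally, Step 1 does not raise the cost because prices are nonnegative. Step 2 does not raise it because of the choice between $\boldsymbol\chi$ and $-\boldsymbol\chi$. Step 3 costs $w\alpha$. □

Together with Section 3, this determines the worst-case gap up to an absolute constant.

**COROLLARY 1** *If $r\ge2D_m+2$, and in particular if $r\ge(2\kappa+2)\sqrt m$, then*
$$\max\left\{1,\frac I{63r}\right\}\le\gamma(I,m,r)\le\left\lceil\frac Ir\right\rceil.$$
*The two bounds differ by a factor of at most 64.*

**PROOF.** Take $w=\lceil I/r\rceil$. Then $\lceil I/(2w)\rceil+D_m\le r/2+1+D_m\le r$, so Theorem 5 gives the upper bound. Theorem 3 gives the lower bound. The last claim follows from $\lceil I/r\rceil\le 1+63\cdot I/(63r)$. □

With $w=\lceil I/2\rceil$, the overrun is less than $1+D_m$. A single money budget is then exceeded by less than the price of its most expensive tool, and a count budget is not exceeded at all.

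**COROLLARY 2** *For a count budget, Algorithm 1 with $w=\lceil I/2\rceil$ returns a feasible solution of (1)–(4) with cost at most $v^{LP}+\lceil I/2\rceil\alpha$. The factor $\lceil I/2\rceil$ cannot be replaced by any number below $(I-1)/2$. Along any sequence of such instances with $I$ and $\mathbf a_1$ fixed and $v^{LP}\to\infty$, the relative optimality gap tends to zero.*

**PROOF.** The first two claims follow from Theorems 5 and 4. Since $v(0)\ge v^{LP}$, the relative gap is at most $\lceil I/2\rceil\alpha/v^{LP}$ once $v^{LP}>0$. □

If general budgets must hold exactly, one can lower their right-hand sides by $\lceil I/(2w)\rceil+D_m$ before running the algorithm. The guarantee then refers to the tightened LP, provided that it is feasible.

## 6 Sources of the gap

The loss of order $I$ in Section 3 relies on many scenarios and on random prices or budget coefficients. For a single budget, we show that both features are needed.

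### 6.1 Few scenarios

**THEOREM 6** *If $m=1$, a plan with overrun less than 1 and cost at most $v^{LP}+(1+\lfloor\log_2S\rfloor)\alpha$ can be found in polynomial time.*

**PROOF.** By the proof of Theorem 5, it suffices to find signings of width $1+\lfloor\log_2S\rfloor$ and excess 1. Partition the tree into chains by joining each non-leaf node to a child with the most leaves below it. Stepping off a chain at least halves the number of leaves below. So each $\mathcal P(n)$ is a union of initial segments of at most $1+\lfloor\log_2S\rfloor$ chains.

Form two matchings on the pairs $(i,n)$ with $i\in O_n$. At each node, sort $O_n$ by nonincreasing budget coefficient, in the spirit of Shmoys and Tardos (1993), and match the first member with the second, the third with the fourth, and so on. Along each chain, match the successive occurrences of each resource in the same way.

The union of two matchings is bipartite, so we can choose signs that are opposite on every matched pair. Each initial segment of a chain then has sum in $\{-1,0,1\}^I$, which gives the width. At a node with sorted coefficients $g_{i_1}\ge g_{i_2}\ge\cdots$, we have $|\mathbf G_n\boldsymbol\chi_n|\le g_{i_1}-g_{i_2}+g_{i_3}-\cdots\le1$. □

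In particular, a deterministic problem with one budget retains Huang and Ahmed's bound $\alpha$, with overrun less than 1.

Recent work on carpooling can also be used here. Lei (2026, Theorem 1.2) gives a randomized online rule that orients any fixed sequence of $E$ pairs. For each integer $w\ge300$, all counters stay below $w$ in absolute value except with probability at most $12E\exp(-(w/40)^3)$. With one group and $m=1$, the pairs in Theorem 1 do not depend on the counters, and each scenario contains at most $IT$ of them. A union bound over scenarios shows that plans with overrun less than 1 and loss $O((\log(2ITS))^{1/3})\,\alpha$ exist. We make no claim about the time needed to find them.

### 6.2 Fixed budget coefficients and falling prices

We say that prices *do not rise in expectation* if

$$\boldsymbol\pi_n:=p_n\mathbf a_n-\sum_{l:\,l^-=n}p_l\mathbf a_l\ge\mathbf 0\qquad\forall\,n\in\mathcal T.\tag{6}$$

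The next result is a weighted form of the cup game analysis of Dietz and Sleator (1987) and Adler et al. (2003).

**THEOREM 7** *Suppose that $m=1$, that the scaled budget row is the same at all non-root nodes, and that (6) holds. Then a plan with overrun less than 1 and cost at most $v^{LP}+(\lfloor\log_2I\rfloor+3)\alpha$ can be found in polynomial time. For every $I$, there is such an instance in which every plan with overrun less than 1 costs at least $v^{LP}+(\ln I-2)\alpha$.*

**PROOF.** See the online companion. □

These assumptions hold for a money budget when prices are deterministic and discounted at a common rate, as in the experiments of Huang and Ahmed. For their 306 tool types, the bound is $11\alpha$ on every scenario tree.

## 7 Summary of contributions

We have studied whether the tree-independent rounding guarantee for multi-stage capacity planning survives purchase budgets imposed after the first stage.

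First, we identified the overrun that any such guarantee requires. With $m\le I$ budgets per node, it is of order $\sqrt m$ times the largest coefficient of each budget.

Second, above this threshold we determined the worst-case loss relative to the LP to be $\Theta(1+I/r)\,\alpha$, and gave a deterministic polynomial-time algorithm that attains it. For a count budget the algorithm is exactly feasible, and its factor is within 1 of the best possible.

Finally, for one budget and overrun below 1, we located the source of the loss. The factor is at most 1 without uncertainty. It is of order $\log I$ in the worst case when budget coefficients are fixed and prices do not rise in expectation, and of order $I$ when prices are unrestricted.

All lower bounds here concern the distance to the LP relaxation, not computational hardness. We have not tested the algorithms numerically.

## Online companion

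This companion contains the three deferred proofs.

### Proof of Lemma 1

Let $F(k)=k(2w+1-k)/2$, which is an integer for every integer $k$. Write $c(U)=\sum_{i\in U}c_i$. We claim that $c(U)\le F(|U|)$ for every set $U$ of counters at all times. This holds initially.

Consider the first move that violates the claim, say for a set $U$ of size $k$. The move raises some $j\in U$ and lowers some $i\notin U$. By integrality, $c(U)=F(k)$ just before the move. At that time,

$$c_j=c(U)-c(U\setminus\{j\})\ge F(k)-F(k-1),$$

$$c_i=c(U\cup\{i\})-c(U)\le F(k+1)-F(k)=F(k)-F(k-1)-1.$$

This contradicts $c_i\ge c_j$, and the claim follows. The counters sum to zero and $F(1)=F(2w)=w$. Applying the claim to $\{i\}$ and to its complement gives $|c_i|\le w$. □

### Proof of Theorem 4

We use the form of instance described in Section 3. Fix an integer $q\ge2$. Every non-leaf node has a child $n$ for each ordered pair $i\ne j$ and each $\theta\in\{0,1/q,\dots,1\}$. This child requests $\theta$ units of $i$ and $1-\theta$ units of $j$, and allows at most one tool to be bought. There, resources $i$ and $j$ are free, and all others have price $I^2/p_n$. We still have $v^{LP}=0$. Take $T>2q^2I^4+1$.

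Suppose a feasible solution costs less than $(1-1/q)I(I-1)/2$. After the root it can buy only free tools. We may assume that it buys exactly one at every non-root node, since adding a free tool where none is bought preserves feasibility and cost. Then $\mathbf 1^\top\mathbf s_n=R<I^2$, and so $\|\mathbf s_n\|_2^2<I^4$, at every node. All surpluses are multiples of $1/q$.

Suppose that at a non-leaf node $n$, two distinct resources satisfy $0\le\delta:=s_{in}-s_{jn}\le1-2/q$. Move to the child $(i,j,\theta)$ with $2\theta-1\in\{\delta,\delta+1/q\}$. The sum of these two surpluses is unchanged, as is every other surplus. Their difference becomes $\delta-(2\theta-1)\pm1$, whose absolute value is at least $1-1/q\ge\delta+1/q$. Hence $\|\mathbf s\|_2^2$ increases by at least $1/(2q^2)$.

Starting at the root, this step can be taken at most $2q^2I^4$ times. We therefore reach a node at which any two surpluses differ by at least $1-1/q$. Since they are nonnegative,

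$$R\ge(1-1/q)\big(0+1+\dots+(I-1)\big)=(1-1/q)I(I-1)/2.$$

This contradicts the assumed cost. Taking $q$ large proves the theorem. □

### Proof of Theorem 7

*Upper bound.* Let $\mathbf g^\top$ be the common budget row, with $\mathbf g\in[0,1]^I$. At each node $n$, including the root, we buy $\lfloor\mathbf x_n^{LP}\rfloor+\mathbf z_n$, where $\mathbf z_n$ is chosen as follows.

Put $\boldsymbol\xi_n=\mathbf x_n^{LP}-\lfloor\mathbf x_n^{LP}\rfloor$. Define the *deficit* $\boldsymbol\delta_n=\boldsymbol\delta_{n^-}+\boldsymbol\xi_n-\mathbf z_n$, where the deficit before the root is zero. Start from $\mathbf z_n=\mathbf 0$, and repeatedly select a resource $j$ of largest deficit. If $\delta_{jn}>0$ and $\mathbf g^\top\mathbf z_n+g_j<\mathbf g^\top\boldsymbol\xi_n+1$, increase $z_{jn}$ by one. Otherwise stop.

The overrun is less than 1 by construction. Only positive deficits are lowered, so all deficits exceed $-1$. In particular, at most $IT$ increments occur along any path, and the procedure takes polynomial time.

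Define $W_n(\tau)=\sum_ig_i(\delta_{in}-\tau)_+$. We prove by induction down the tree that

$$W_n(\tau)\le2^{-\tau}I\qquad\text{for all integers }\tau\ge0.\tag{7}$$

This holds before the root. Let $\lambda$ be the largest deficit when node $n$ is finished. If $\lambda\le0$, (7) is immediate. Otherwise the procedure stopped at some $j$ with $\delta_{jn}=\lambda$ and $\mathbf g^\top\mathbf z_n\ge\mathbf g^\top\boldsymbol\xi_n+1-g_j$.

The largest deficit never increases during the procedure. So every resource with $z_{in}>0$ ends with deficit at least $\lambda-1$. For $0\le\tau\le\lambda-1$, each increment of $z_{in}$ therefore lowers $W_n(\tau)$ by exactly $g_i$, and

$$W_n(\tau)\le W_{n^-}(\tau)+\mathbf g^\top\boldsymbol\xi_n-\mathbf g^\top\mathbf z_n\le W_{n^-}(\tau)-(1-g_j).\tag{8}$$

This proves (7) for such $\tau$. For $\tau\ge\lambda$ we have $W_n(\tau)=0$.

There remains at most one integer $\tau\ge0$, with $\lambda-1<\tau<\lambda$. If $\tau=0$, then $W_n(0)\le\sum_ig_i\le I$. If $\tau\ge1$, then $\delta_{in}-\tau<1$ gives $(\delta_{in}-\tau)_+\le\frac12(\delta_{in}-\tau+1)_+$. Hence $W_n(\tau)\le\frac12W_n(\tau-1)\le2^{-\tau}I$. This completes the proof of (7).

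Now suppose $\lambda\ge1$, and take $\tau=\lfloor\lambda\rfloor-1$. Then $W_n(\tau)\ge g_j$, so (8) gives $W_{n^-}(\tau)\ge1$. By (7), $2^\tau\le I$. Thus all deficits are less than $w:=\lfloor\log_2I\rfloor+2$.

Buy $w$ further units of each resource at the root. Installed capacity at node $n$ then exceeds that of the LP solution by $\mathbf s_n=w\mathbf 1-\boldsymbol\delta_n\in[0,w+1]^I$, so $\mathbf y^{LP}$ remains feasible. With $\mathbf s_{1^-}=\mathbf 0$, the extra cost is

$$\sum_np_n\mathbf a_n^\top(\mathbf s_n-\mathbf s_{n^-})=\sum_n\boldsymbol\pi_n^\top\mathbf s_n\le(w+1)\alpha,$$

where we used (6) and $\sum_n\boldsymbol\pi_n=\mathbf a_1$.

*Lower bound.* Use the form of instance in Section 3, which satisfies (6), with $T=I$. Every non-leaf node has a child for each nonempty set $U$ of resources. That child requests $1/|U|$ of each member of $U$ and has a count budget of one tool. A plan with overrun less than 1 satisfies these budgets exactly.

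Fix such a plan and a set $U$ of $k$ resources. Starting at the root, repeat the following while $|U|\ge2$. Move to the child for $U$, and delete from $U$ the resource bought there, or any member if no member of $U$ is bought. The last remaining resource was never bought on this path after the root. Its requests total $H_k-1$, where $H_k=1+\frac12+\dots+\frac1k$. So its root purchase is at least $H_k-1$.

Applying this to the $k$ resources with the smallest root purchases shows that the $k$-th smallest is at least $H_k-1$. Therefore

$$R\ge\sum_{k=1}^I(H_k-1)=(I+1)H_I-2I\ge I(\ln I-2).$$

Since $v^{LP}=0$ and $\alpha=I$, the result follows. □
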